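\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\title{\bf A Short Proof of Consistency for Online Gumbel-Max Watermark Detection via Winning Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online detector for watermarked output of a large language model (LLM) should accumulate evidence steadily when the watermark is present. Luo et al.\ (2026) show that their e-process for the Gumbel-max watermark grows exponentially if the next-token distributions are uniformly nondegenerate and $m$-dependent. In this paper, we give a short proof of that theorem. The maximal values computed by the decoder are i.i.d.\ uniform for every language model, and each pivot is at least a fixed power of the corresponding maximum. The strong law of large numbers for i.i.d.\ variables then finishes the proof. The argument does not use the law of the pivot under watermarking, a variance bound, or any limit theorem for dependent variables. It also removes the $m$-dependence assumption and gives an explicit parameter and growth rate.
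\end{abstract}

\noindent{\it Keywords: Gumbel-max watermark; E-processes; Sequential testing; Strong law of large numbers}

\section{Introduction}\label{sec:intro}

Text produced by large language models (LLMs) is often hard to tell apart from human writing. Watermarking addresses this by tying each generated token to pseudo-random numbers that the holder of a secret key can recompute \citep{aaronson2023,kirchenbauer2023}. In the Gumbel-max watermark of \citet{aaronson2023}, every token $w$ receives a uniform number $U_{t,w}$ at step $t$. The decoder emits the token $W_t$ that maximizes $U_{t,w}^{1/P_t(w)}$, where $P_t$ is the next-token prediction (NTP) distribution. The detector examines the pivot $Y_t=U_{t,W_t}$, which is uniform for unwatermarked text and tends to be larger for watermarked text.

When text arrives as a stream, the pivots can be combined into an e-process and monitored continuously. \citet{luo2026} propose the process $M_T(\lambda)=\prod_{t\le T}(1-\lambda)(1-Y_t)^{-\lambda}$. Their main result, Theorem~4.1, says that under watermarking it grows exponentially almost surely for some $\lambda\in(0,1)$, provided that token probabilities stay away from one and $(P_t)$ is $m$-dependent. The difficulty is that the pivots are in general neither independent nor identically distributed, because the law of $Y_t$ depends on $P_t$ and hence on the preceding text.

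Earlier analyses start from this law, whose distribution function is $F_t(y)=\sum_w P_t(w)y^{1/P_t(w)}$ \citep{fernandez2023,li2025}. One approach computes moments of the score $-\log(1-Y_t)$ \citep{aaronson2023,fernandez2023}. To reach almost sure growth this way, one combines uniform bounds on the conditional mean and variance with a strong law for dependent variables, such as the one for martingales. A second approach finds a least favorable NTP distribution \citep{li2025}. \citet[Lemma~1 and Theorem~3]{su2026} do this through Schur-convexity and, assuming $m$-dependence, obtain exponential growth of a related e-process. A third approach, the closest to ours, compares the pivots with simpler variables. For a fixed-horizon test, \citet{lattimore2026} bounds $Y_t$ below by the uniform variable $F_t(Y_t)$. This lower bound has the null law, so the signal is recovered from the remainder by a mean estimate and martingale concentration. In work on edited text, \citet{ye2026} bounds $F_t$ by an envelope obtained from convexity and passes to conditional quantile functions.\footnote{The appendices of \citet{luo2026} and \citet{su2026} were not available to us. Our description of these two papers rests on their main texts.} This suggests the following question:
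\begin{quote}
Can exponential growth be read off \underline{directly from the decoder}, without finding the \underline{law of the pivots} or controlling their \underline{dependence}?
\end{quote}
It can. Let $V_t=\max_w U_{t,w}^{1/P_t(w)}$ be the \emph{winning value}. If no token has probability above $\rho<1$, then
\[
\mathbb P(V_t\le v\mid\text{past})=\prod_w v^{P_t(w)}=v
\qquad\text{and}\qquad
Y_t=V_t^{P_t(W_t)}\ge V_t^{\rho}.
\]
So the pivots lie above an i.i.d.\ sequence that is itself strictly larger than a uniform one, and the ordinary strong law applies.

The one-step law of $V_t$ is not new. It is the classical fact that a minimum of independent exponential variables is exponential. For watermarks it appears in \citet[Appendix~C]{kuditipudi2024}, and in the form of a beta law in \citet[Appendix~A]{fernandez2023}. What we add is the use of the sequence $(V_t^\rho)$ as a pathwise lower bound, with the following results.
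\begin{itemize}[leftmargin=*]
\item \textbf{A short and self-contained proof.}
The theorem of \citet{luo2026} follows from the display above and the i.i.d.\ strong law. The complete proof is in Appendix~\ref{app:main}.

\item \textbf{Fewer assumptions and explicit constants.}
The NTP distributions may depend arbitrarily on the past. The parameter and the guaranteed rate depend only on $\rho$, and the rate is attained when $1/\rho$ is an integer.

\item \textbf{One argument for two detectors.}
The same lower bound gives exponential growth of the nonadaptive e-process of \citet{su2026}, without Schur-convexity or $m$-dependence.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{E-processes and the strong law}

Let $\{\mathcal F_t\}_{t\ge0}$ be a filtration. A nonnegative adapted process $M$ is an e-process if, under the null hypothesis, its expectation at every stopping time is at most one. Nonnegative martingales starting at one are examples. By Ville's inequality, rejecting as soon as $M_t\ge1/\alpha$ has Type~I error at most $\alpha$ \citep{ramdas2025}. The test is consistent if it rejects in finite time almost surely under the alternative.

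The only limit theorem in our proof is Kolmogorov's strong law: if $X_1,X_2,\dots$ are i.i.d.\ and $\mathbb E|X_1|<\infty$, then $T^{-1}\sum_{t\le T}X_t\to\mathbb EX_1$ almost surely \citep[Theorem~2.4.1]{durrett2019}.

\subsection{Problem formulation}\label{subsec:model}

Let $\mathcal V$ be a finite vocabulary. At step $t$, the NTP distribution $P_t$ on $\mathcal V$ is $\mathcal F_{t-1}$-measurable, while the token $W_t$ and the vector $\zeta_t=(U_{t,w})_{w\in\mathcal V}$ are $\mathcal F_t$-measurable. The coordinates of $\zeta_t$ are i.i.d.\ $\mathrm{Unif}(0,1)$, and $\zeta_t$ is independent of $\mathcal F_{t-1}$. This is the usual model, in which the pseudo-random numbers are treated as fresh randomness at each step \citep{li2025,lattimore2026}. The hypotheses are
\[
H_0:\ W_t\perp\!\!\!\perp\zeta_t\mid\mathcal F_{t-1},
\qquad
H_1:\ W_t=\operatorname*{arg\,max}_{w:P_t(w)>0}\frac{\log U_{t,w}}{P_t(w)}.
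\]
Ties may be broken by any fixed rule.

\section{Online Watermark Detection}\label{sec:detection}

This section recalls the detector and then introduces the sequence with which we compare its pivots.

\subsection{The e-process}

With $Y_t=U_{t,W_t}$ and $Z_t=-\log(1-Y_t)$, \citet{luo2026} define, for $\lambda,\alpha\in(0,1)$,
\begin{equation}\label{eq:M}
M_T(\lambda)=(1-\lambda)^T\exp\Big(\lambda\sum_{t=1}^T Z_t\Big),
\qquad
\tau_\alpha(\lambda)=\inf\{T\ge1:M_T(\lambda)\ge1/\alpha\}.
\end{equation}
Under $H_0$, the pivot $Y_t$ is uniform given $\mathcal F_{t-1}$. Since $\int_0^1(1-\lambda)(1-y)^{-\lambda}\,dy=1$, the process $M(\lambda)$ is then a martingale and the test has level $\alpha$, as in their Theorem~3.1. From now on we work under $H_1$.

\subsection{The winning values}

Define
\begin{equation}\label{eq:V}
V_t=\max_{w:P_t(w)>0}U_{t,w}^{1/P_t(w)}.
\end{equation}

\begin{proposition}\label{prop:winning}
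Under $H_1$, the variables $V_1,V_2,\dots$ are i.i.d.\ $\mathrm{Unif}(0,1)$, and $Y_t=V_t^{P_t(W_t)}$ for every $t$.
\end{proposition}

Proposition~\ref{prop:winning} writes the pivots as powers of i.i.d.\ variables. The exponents may depend on each other and on earlier winning values in a complicated way, but we need only an upper bound on them. The detector never has to compute $V_t$.

\section{Theoretical Guarantees}\label{sec:theory}

We keep only the first of the two assumptions of \citet{luo2026}.

\begin{assumption}\label{ass:rho}
There is a constant $\rho\in(0,1)$ such that $\max_w P_t(w)\le\rho$ almost surely for all $t\ge1$.
\end{assumption}

The growth rate is expressed through the single number
\begin{equation}\label{eq:mu}
\mu=\int_0^1-\log(1-v^\rho)\,dv.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:rho} holds. Then $1<\mu<\infty$, so that $\lambda^\star=1-1/\mu$ lies in $(0,1)$, and under $H_1$,
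\[
\liminf_{T\to\infty}\frac1T\log M_T(\lambda^\star)\ \ge\ \mu-1-\log\mu\ >\ 0
\qquad\text{almost surely.}
\]
In particular, $\tau_\alpha(\lambda^\star)<\infty$ almost surely for every $\alpha\in(0,1)$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~4.1 of \citet{luo2026}, which asserts that some $\lambda$ has a positive growth rate when $(P_t)$ is also $m$-dependent.\footnote{Their nondegeneracy assumption is stated in words. If it is read as allowing a random bound, $\sup_t\max_wP_t(w)<1$ almost surely, their theorem still follows. The tail $\sigma$-field of an $m$-dependent sequence is independent of every initial segment and is therefore trivial. So $\limsup_t\max_wP_t(w)$ is almost surely a constant $c<1$. For $\rho\in(c,1)$, inequality \eqref{eq:key} then holds for all but finitely many $t$, which is enough for \eqref{eq:slln}.}

The proof uses little about the score $-\log(1-y)$ beyond its monotonicity. It therefore also applies to the nonadaptive e-process of \citet[equation~(8)]{su2026}.

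\begin{proposition}\label{prop:calibrator}
Suppose Assumption~\ref{ass:rho} holds. Let $g:(0,1)\to[0,\infty)$ be nonincreasing and nonconstant, with $\int_0^1g=1$. Then there is $\lambda\in(0,1)$, depending only on $g$ and $\rho$, such that under $H_1$,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\log\{1-\lambda+\lambda g(1-Y_t)\}>0
\qquad\text{almost surely.}
\]
\end{proposition}

Proposition~\ref{prop:calibrator} gives the exponential growth in Theorem~3 of \citet{su2026} without $m$-dependence. It is proved in Appendix~\ref{app:calibrator} and is not needed for Theorem~\ref{thm:main}.

\section{Examples}\label{sec:examples}

Two exactly solvable cases show the limits of Theorem~\ref{thm:main}.

\subsection{Uniform NTP distributions}

Let each $P_t$ be uniform on $k\ge2$ tokens, and take $\rho=1/k$. Expanding the logarithm in \eqref{eq:mu} gives
\[
\mu=\sum_{j\ge1}\frac1{j(1+j/k)}=1+\frac12+\dots+\frac1k,
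\]
the harmonic number familiar from the mean score computation of \citet{aaronson2023} and \citet{fernandez2023}. Here $Y_t=V_t^\rho$ exactly, so $T^{-1}\log M_T(\lambda)\to\log(1-\lambda)+\lambda\mu$ almost surely. This limit is largest at $\lambda^\star$. Hence no fixed $\lambda$ can guarantee a better rate than Theorem~\ref{thm:main} when $\rho=1/k$. For $\rho=1/2$ we get $\lambda^\star=1/3$ and the rate $\frac12-\log\frac32\approx0.095$. We do not claim optimality for other values of $\rho$.

\subsection{Degenerating NTP distributions}

Let $\mathcal V=\{1,2\}$ and $P_t=(1-2^{-t},2^{-t})$. This sequence is deterministic, hence $m$-dependent, and every token probability is below one. Since $\mathbb P(W_t=2)=2^{-t}$, the Borel--Cantelli lemma gives $Y_t=U_{t,1}$ for all large $t$. Thus $T^{-1}\log M_T(\lambda)\to\log(1-\lambda)+\lambda<0$ almost surely for every $\lambda\in(0,1)$. The constant $\rho$ in Assumption~\ref{ass:rho} therefore cannot be replaced by arbitrary bounds $\rho_t<1$.

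\begin{thebibliography}{99}

\bibitem[Aaronson(2023)]{aaronson2023}
Aaronson, S. (2023). Watermarking of large language models. Talk at the Simons Institute for the Theory of Computing, on joint work with H.~Kirchner.

\bibitem[Durrett(2019)]{durrett2019}
Durrett, R. (2019). \emph{Probability: Theory and Examples}, 5th edn. Cambridge University Press.

\bibitem[Fernandez et~al.(2023)]{fernandez2023}
Fernandez, P., Chaffin, A., Tit, K., Chappelier, V. and Furon, T. (2023). Three bricks to consolidate watermarks for large language models. arXiv:2308.00113.

\bibitem[Kirchenbauer et~al.(2023)]{kirchenbauer2023}
Kirchenbauer, J., Geiping, J., Wen, Y., Katz, J., Miers, I. and Goldstein, T. (2023). A watermark for large language models. \emph{International Conference on Machine Learning}.

\bibitem[Kuditipudi et~al.(2024)]{kuditipudi2024}
Kuditipudi, R., Thickstun, J., Hashimoto, T. and Liang, P. (2024). Robust distortion-free watermarks for language models. \emph{Transactions on Machine Learning Research}. arXiv:2307.15593.

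\bibitem[Lattimore(2026)]{lattimore2026}
Lattimore, T. (2026). Refined detection for Gumbel watermarking. arXiv:2603.30017.

\bibitem[Li et~al.(2025)]{li2025}
Li, X., Ruan, F., Wang, H., Long, Q. and Su, W.~J. (2025). A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. \emph{The Annals of Statistics} 53. arXiv:2404.01245.

\bibitem[Luo et~al.(2026)]{luo2026}
Luo, L., Mo, D., Xu, C., Li, T., Xie, J., Li, H. and Tang, N. (2026). Efficient online LLM watermark detection via Rao--Blackwellized e-processes. arXiv:2607.21958.

\bibitem[Ramdas and Wang(2025)]{ramdas2025}
Ramdas, A. and Wang, R. (2025). Hypothesis testing with e-values. \emph{Foundations and Trends in Statistics} 1.

\bibitem[Su et~al.(2026)]{su2026}
Su, W., Wang, R. and Zhao, Z. (2026). Online LLM watermark detection via e-processes. arXiv:2602.14286.

\bibitem[Ye(2026)]{ye2026}
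Ye, K. (2026). Prevalence bounds for edited watermarked text: Power envelopes and calibration sensitivity. arXiv:2611.17035.

\end{thebibliography}

\appendix

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:winning}]
Given $\mathcal F_{t-1}$, the distribution $P_t$ is fixed and the $U_{t,w}$ are independent uniforms. So for $v\in(0,1)$,
\[
\mathbb P(V_t\le v\mid\mathcal F_{t-1})=\prod_{w:P_t(w)>0}v^{P_t(w)}=v.
\]
Thus $V_t$ is uniform and independent of $\mathcal F_{t-1}$, and hence of $(V_1,\dots,V_{t-1})$. Under $H_1$ the maximum in \eqref{eq:V} is attained at $W_t$, so $V_t=Y_t^{1/P_t(W_t)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $v\in(0,1)$ we have $\rho(1-v)\le1-v^\rho<1-v$, the first inequality by concavity of $v^\rho$. Since $\int_0^1-\log(1-v)\,dv=1$, it follows that $1<\mu\le1-\log\rho$.

Proposition~\ref{prop:winning} and Assumption~\ref{ass:rho} give $Y_t\ge V_t^\rho$, that is,
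\begin{equation}\label{eq:key}
Z_t\ \ge\ -\log(1-V_t^\rho).
\end{equation}
The right-hand sides are nonnegative and i.i.d.\ with mean $\mu$. By \eqref{eq:M} and the strong law, almost surely,
\begin{equation}\label{eq:slln}
\liminf_{T\to\infty}\frac1T\log M_T(\lambda^\star)\ \ge\ \log(1-\lambda^\star)+\lambda^\star\mu\ =\ \mu-1-\log\mu.
\end{equation}
This is positive because $\mu>1$. Hence $M_T(\lambda^\star)\to\infty$ almost surely, and every threshold $1/\alpha$ is reached in finite time.
\end{proof}

\section{Proof of Proposition~\ref{prop:calibrator}}\label{app:calibrator}

\begin{proof}
Put $h(y)=g(1-y)$ and $G_t=h(V_t^\rho)$. The $G_t$ are i.i.d., and $h(Y_t)\ge G_t\ge h(V_t)$ because $h$ is nondecreasing. The density of $V_1^\rho$ is at most $1/\rho$, so $\mathbb EG_1\le1/\rho$.

Since $h$ is nonconstant, there are $a\in(0,1)$ and $c\ge0$ with $h\le c$ on $(0,a)$ and $h>c$ on $(a,1)$. Then $G_1>h(V_1)$ on the event $\{a^{1/\rho}<V_1<a\}$, which has positive probability. Therefore $\mathbb EG_1>\mathbb Eh(V_1)=1$.

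For $\lambda\le1/2$, the variable $\lambda^{-1}\log(1-\lambda+\lambda G_1)$ is at least $-2\log2$, and by concavity it increases to $G_1-1$ as $\lambda\downarrow0$. By monotone convergence, its mean is positive for some $\lambda\in(0,1/2]$ depending only on $g$ and $\rho$. For this $\lambda$, the summands in the proposition are bounded below by the i.i.d.\ variables $\log(1-\lambda+\lambda G_t)$, which are integrable and have positive mean. The strong law completes the proof.
\end{proof}

\end{document}
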